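\documentclass[letterpaper,12pt]{scrartcl}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\URBI}{\operatorname{URBI}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\LARGE Limits of Local Sufficiency for Partial Strategyproofness with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
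For strict preferences over $m$ objects, \citet{MSlocal} showed that $r$-partial strategyproofness against the $m-1$ adjacent swaps implies $r^2$-partial strategyproofness. We ask how many misreports must be examined, on average per preference order, when all weak orders are possible and any notion of locality may be used. To guarantee partial strategyproofness with some positive bound, which may depend on $m$, this number is $2^{\Theta(m)}$ for $(\sqrt5-1)/2<r<1$, and it is $m^{m-o(m)}$ for $0<r\le(\sqrt5-1)/2$. For $r\le 1/2$, and also for lexicographic dominance-strategyproofness, no notion of locality saves more than a factor $O(m^4)$ over examining all misreports. For every fixed $r\in(0,1)$, a guarantee that is independent of $m$, such as $r^2$, requires at least $m^{m/2-o(m)}$ misreports.
\end{abstract}

\noindent\textbf{Keywords:} Assignment, Indifferences, Partial Strategyproofness, Lexicographic Dominance, Local Sufficiency, Lower Bounds

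\medskip
\noindent\textbf{JEL:} C79, D47

\section{Introduction}

A random assignment mechanism turns reported rankings of $m$ objects into lotteries over these objects. It is \emph{$r$-partially strategyproof} if the truth is a dominant strategy for every agent whose normalized utility shrinks to at most an $r$-fraction from each rank to the next \citep{MSpsp}. At $r=1$, this is stochastic dominance strategyproofness (\emph{SD-strategyproofness}). As $r$ tends to $0$, it becomes lexicographic dominance-strategyproofness (\emph{LD-strategyproofness}).

When preferences are strict, all of these properties can be certified from swaps of adjacent objects. Such \emph{local sufficiency} is due to \citet{Carroll} for SD-strategyproofness and to \citet{Cho} for LD-strategyproofness. \citet{MSlocal} connected the two results by showing that the local constraints with bound $r$ imply the global constraints with bound $r^2$, and that the exponent $2$ cannot be lowered uniformly in $r$. A designer who writes incentive constraints into a linear program \citep{Sandholm} therefore needs $m-1$ misreports per preference order instead of $m!-1$, and the guarantee does not deteriorate as $m$ grows.

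In this paper, we determine how much of this survives when agents may be indifferent between objects, as in the model of \citet{KS}. For $r=1$, little changes: It is enough to consider misreports that split one indifference class in two or merge two adjacent classes \citep{MSweak}, and on average there are at most $2(m-1)$ of these. We show that nothing comparable holds for any $r<1$, however locality is defined. Table~\ref{tab} summarizes our results. We write
\[
\gamma=\frac{\sqrt5-1}{2}\approx0.618 .
\]

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Global bound $r'$ to be guaranteed & $0<r\le\gamma$ & $\gamma<r<1$\\
\midrule
some $r'>0$, which may depend on $m$ & $m^{m-o(m)}$ & $2^{\Theta(m)}$\\
a fixed $r'\in(0,r)$, such as $r^2$ & $m^{m-o(m)}$ & at least $m^{m/2-o(m)}$\\
$r'=r$ & $m^{m-o(m)}$ & $m^{m-o(m)}$\\
\bottomrule
\end{tabular}
\caption{The least average number of misreports per preference order that must be examined with the fixed bound $r$, on the domain of all weak orders. The total number of weak orders is itself $m^{m-o(m)}$.}
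\label{tab}
\end{table}

First, we prove that exponentially many misreports yield a positive guarantee if $r>\gamma$. Second, we show that this threshold is exact: For $r\le\gamma$, factorially many are needed, even to exclude manipulations that are profitable for every consistent utility function. Third, we show for all $r<1$ that exponentially many are unavoidable, and that with only exponentially many, the exponent $2$ in $r^2$ must be replaced by one that grows at least linearly in $m$.

Beyond the work already mentioned, \citet{KRSYZ} allow arbitrary graphs as notions of locality in voting models, and \citet{KR} compare local and global incentive compatibility on ordinal type spaces, including spaces with indifferences. These papers do not treat partial strategyproofness. \citet{Carroll} shows that local constraints can be insufficient on strongly non-convex cardinal domains. The utility domain behind partial strategyproofness is non-convex with or without indifferences, so non-convexity alone does not explain Table~\ref{tab}.

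\section{Formal Model}

We take the model of \citet{MSlocal} and admit indifferences. In a \emph{setting} $(N,M,q)$, there are $n$ agents $N$ and $m$ objects $M$. Object $j$ has capacity $q_j\ge1$, and $n\le\sum_jq_j$. A \emph{preference order} is a weak order on $M$, written as the list $R=(A_1,\dots,A_K)$ of its indifference classes from best to worst. We use the symbols $\succ_R$, $\sim_R$, and $\succeq_R$ in the usual way. We call $R$ \emph{strict} if all classes are singletons. A \emph{coarsening} of $R$ arises by merging runs of adjacent classes.

Let $\cR$ be the set of all preference orders and $F_m=\#\cR$. We have $m!\le F_m\le m^m$, and $F_m\sim m!/(2(\ln2)^{m+1})$ \citep{Gross}. Several of our bounds contain the factor
\begin{equation}\label{eq:mu}
\mu_m=\frac{m(m-1)(m-2)(m-3)\,F_{m-4}}{F_m},
\end{equation}
which thus converges to the constant $(\ln2)^4$.

An \emph{assignment vector} is a probability vector $p$ on $M$, and $p(A)=\sum_{j\in A}p_j$. A \emph{mechanism} $\varphi$ maps each profile in $\cR^N$ to assignment vectors $(\varphi_i)_{i\in N}$ with $\sum_i\varphi_{i,j}\le q_j$ for all $j$. A utility function $u:M\to\mathbb R^+$ is \emph{consistent} with $R$ if $u(a)\ge u(b)$ holds exactly when $a\succeq_Rb$. The set of these functions is $U_R$, and the expected utility of $p$ is $u\cdot p$.

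\section{Notions of Strategyproofness}

We begin with the notions that do not refer to utility functions.

\begin{definition}[SD-, LD-, and Weak SD-Strategyproofness]
Let $R=(A_1,\dots,A_K)$. We say that $p$ \emph{stochastically dominates} $p'$ at $R$ if $p(A_1\cup\dots\cup A_k)\ge p'(A_1\cup\dots\cup A_k)$ for all $k$, and that it does so \emph{strictly} if one of these inequalities is strict. We say that $p$ \emph{lexicographically dominates} $p'$ at $R$ if the first non-zero difference $p(A_k)-p'(A_k)$, if there is one, is positive.

A mechanism is \emph{SD-strategyproof} (\emph{LD-strategyproof}) if, for all $i$, $R_{-i}$, $R$, and $R'$, the vector $\varphi_i(R,R_{-i})$ stochastically (lexicographically) dominates $\varphi_i(R',R_{-i})$ at $R$. It is \emph{weakly SD-strategyproof} if the latter vector never strictly stochastically dominates the former at $R$ \citep{BM}.
\end{definition}

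The domain restriction of \citet{MSpsp} only concerns pairs of objects with different utilities, so it applies to weak orders as it stands.

\begin{definition}[Partial Strategyproofness]
For $r\in(0,1]$, let $\URBI(r)$ be the set of utility functions $u$ such that $u(a)>u(b)$ implies $u(b)-\min u\le r\,(u(a)-\min u)$. A mechanism satisfies the \emph{$r$-constraint} $(R,R')$ if
\[
u\cdot\varphi_i(R,R_{-i})\ \ge\ u\cdot\varphi_i(R',R_{-i})
\]
for all $i$, all $R_{-i}$, and all $u\in U_R\cap\URBI(r)$. It is \emph{$r$-partially strategyproof} if it satisfies all $r$-constraints.
\end{definition}

Since we want lower bounds for every notion of locality, we let the designer choose any set of constraints.

\begin{definition}[Neighborhood System]
A \emph{neighborhood system} is a set $E$ of ordered pairs of distinct preference orders. Its \emph{size} is the average number of misreports per order, $\size(E)=\#E/F_m$. A mechanism is \emph{$r$-locally partially strategyproof on $E$} if it satisfies the $r$-constraint of every pair in $E$.
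\end{definition}

\begin{definition}[Sufficiency]
Given a setting, $E$ is \emph{$(r,r')$-sufficient} if every mechanism that is $r$-locally partially strategyproof on $E$ is $r'$-partially strategyproof. It is \emph{weakly $r$-sufficient} if every such mechanism is weakly SD-strategyproof.
\end{definition}

Strict stochastic dominance raises the expected value of every consistent utility function. Hence, $(r,r')$-sufficiency for any $r'>0$ implies weak $r$-sufficiency.

\section{Local Sufficiency}

Two earlier results serve as benchmarks. Our proofs do not depend on them.

\begin{fact}[\citealp{MSlocal}]\label{fact:strict}
If only strict orders can be held and reported, then the $r$-constraints for swaps of two adjacent objects imply $r^2$-partial strategyproofness.
\end{fact}

\begin{fact}[\citealp{MSweak}]\label{fact:weak}
Let $E$ consist of all pairs in which one order arises from the other by merging two adjacent classes. Then $\size(E)\le2(m-1)$, and $E$ is $(1,1)$-sufficient.\footnote{Their Theorem 1 is phrased in terms of three axioms. These follow directly from the two $1$-constraints between an order and its merged version.}
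\end{fact}

One might expect a common generalization of Facts \ref{fact:strict} and \ref{fact:weak}. Three objects suffice to show that splits, mergers, and swaps do not provide one.

\begin{example}\label{ex}
Let $0<r<1$, and consider a single agent and objects $a,b,c$. A fair coin selects one of the pairs $(a,b)$ and $(b,c)$. The agent receives the first object of that pair if it reports a strict preference for it over the second, and the second object otherwise. There are two exceptions: Complete indifference yields $(\frac12,\frac12,0)$, and $a\succ b\succ c$ yields $(\frac12,\frac r2,\frac{1-r}2)$. An agent with $a\succ b\succ c$ obtains a strictly dominating lottery by claiming complete indifference. Yet every other $r$-constraint holds, by Claim~\ref{cl:corner} in Appendix~\ref{app:all}.
\end{example}

Larger neighborhoods restore a guarantee when $r$ exceeds $\gamma$.

\begin{theorem}\label{thm:upper}
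For every set $M$ of $m$ objects, there is a neighborhood system $E^*$ with $\size(E^*)\le49^m$ and the following property. For every $r\in(\gamma,1)$, there is a bound $r'>0$, depending only on $r$ and $m$, such that $E^*$ is $(r,r')$-sufficient in every setting $(N,M,q)$.
\end{theorem}

The proof, which describes $E^*$ explicitly, is in Appendix~\ref{app:upper}. The number $\gamma$ enters as follows. The utility vectors $(1,r,0)$ and $(0,r,1)$ have the positive combination $(1,1,\frac{1-r}r)$, which satisfies the $\URBI(r)$ inequality with slack, next to a fourth object of utility $0$, exactly when $r>\gamma$.

Our main lower bound shows that the threshold $\gamma$ is exact.

\begin{theorem}\label{thm:lower}
Consider any setting with $m\ge5$ objects, and let $E$ be weakly $r$-sufficient.
\begin{enumerate}
\item If $0<r\le\gamma$, then $\size(E)\ge\mu_m\,(m-4)!$.
\item If $0<r\le1/2$, then $\size(E)\ge\mu_m\,F_{m-4}=\Omega(F_m/m^4)$.
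\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It constructs a mechanism in which a single report, with a tie at the top, is treated too generously. Only agents who rank $m-4$ of the objects in one prescribed way can profit from that report. The prescribed ranking is arbitrary, so the designer has to try all of them.

For $r>0$, an $r$-constraint implies lexicographic dominance for the same pair of orders (see Claim~\ref{cl:cone}). Moreover, LD-strategyproofness implies weak SD-strategyproofness. Part 2 of Theorem~\ref{thm:lower} therefore has the following consequence.

\begin{corollary}\label{cor:ld}
Let $m\ge5$. If lexicographic dominance of the truth for all pairs in $E$ implies LD-strategyproofness, then $\size(E)\ge\mu_mF_{m-4}=\Omega(F_m/m^4)$.
\end{corollary}

Examining all misreports corresponds to size $F_m-1$. Thus, the two limit concepts that Fact~\ref{fact:strict} unifies behave very differently once indifferences are allowed. A linear size is enough for SD-strategyproofness, whereas for LD-strategyproofness, exhaustive checking is optimal up to a polynomial factor.

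It remains to ask whether the size or the guarantee in Theorem~\ref{thm:upper} can be improved substantially, perhaps for $r$ close to $1$. Our last theorem limits both.

\begin{theorem}\label{thm:all}
Consider any setting with $m\ge5$ objects. Let $0<r<1$ and $\kappa_0=\ln(1-r)/\ln r$.
\begin{enumerate}
\item If $E$ is weakly $r$-sufficient, then it contains every pair $(P,R')$ in which $P$ is strict and $R'\ne P$ is a coarsening of $P$. Hence,
\[
\size(E)\ge(2^{m-1}-1)\,m!/F_m=\Omega\big((2\ln2)^m\big).
\]
\item If $E$ is $(r,r^\kappa)$-sufficient for some $\kappa\ge1$, then, for every integer $\ell\ge1$,
\[
\size(E)\ge\mu_m\,(\ell/2)^{m-4}\,2^{-(3\kappa+\kappa_0)\ell^2}.
\]
\item If $E$ is $(r,r)$-sufficient, then $\size(E)\ge\mu_m\,\ell^{\,m-4-2\ell}$ for every integer $\ell$ with $1\le\ell\le(m-4)/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. Since $2\ln2>1.38$, part 1 matches Theorem~\ref{thm:upper} up to the base of the exponential. The next corollary follows by taking $\ell=\lceil\sqrt m\,\rceil$ and $\ell=\lceil4\beta\rceil$ in part 2, and $\ell=\lceil m/\ln m\rceil$ in part 3. It completes Table~\ref{tab}.

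\begin{corollary}\label{cor:exp}
Fix $r\in(0,1)$, let $m\to\infty$, and let $E$ be $(r,r^\kappa)$-sufficient with $\kappa\ge1$.
\begin{enumerate}
\item If $\kappa$ is constant, then $\size(E)\ge m^{m/2}\,2^{-O(m)}$.
\item If $\size(E)\le\beta^m$ for a constant $\beta\ge1$, then $\kappa=\Omega(m)$.
\item If $\kappa=1$, then $\size(E)\ge m^{m-o(m)}$.
\end{enumerate}
\end{corollary}

In particular, the bound $r'$ in Theorem~\ref{thm:upper} must decay at least exponentially in $m$.

\begin{remark}
For $\gamma<r<1$ and constant $\kappa>1$, we do not know whether the exponent $m/2$ in Corollary~\ref{cor:exp} is the right one, and our proof of Theorem~\ref{thm:upper} gives no explicit value of $r'$. The mechanisms in our lower bounds are anonymous, but they are not designed to be neutral or efficient. Smaller neighborhood systems might suffice within classes of mechanisms that have these properties.
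\end{remark}

\appendix
\section*{Appendix}

\section{Preliminaries}

Throughout the appendix, $0<r<1$. We write $\one_A$ for the indicator function of $A\subseteq M$ and $e_x=\one_{\{x\}}$.

A \emph{word} is a possibly empty sequence $\pi=(B_1,\dots,B_s)$ of disjoint non-empty subsets of $M$. It stands for the preference order with classes $B_1,\dots,B_s$, followed by one class of all remaining objects if there are any. Preference orders are themselves words. We write $(\pi,\pi')$ for concatenation. The word $\pi'\setminus\pi$ arises from $\pi'$ by deleting all objects that occur in $\pi$, and $A\setminus\pi$ is defined likewise for a set $A$. Empty sets are always dropped from words.

Let $C(\pi)$ be the cone of functions that have a constant value $v_t\ge0$ on each $B_t$, satisfy $v_{t+1}\le rv_t$, and vanish on all other objects. Such a function is \emph{interior} if all of these inequalities are strict. The cone spans the same space as $\one_{B_1},\dots,\one_{B_s}$, and the interior functions form its relative interior. If $\pi$ is a prefix of $\pi'$, then $C(\pi)\subseteq C(\pi')$.

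The first claim is the discounted dominance criterion of \citet{MSpsp}, stated for weak orders.

\begin{claim}\label{cl:cone}
Let $R=(A_1,\dots,A_K)\in\cR$ and $w^R_t=\sum_{l\le t}r^{l-1}\one_{A_l}$. For assignment vectors $p,p'$, if $u\cdot p\ge u\cdot p'$ holds for all $u$ in one of the three sets
\[
U_R\cap\URBI(r),\qquad\{w^R_1,\dots,w^R_{K-1}\},\qquad C(R),
\]
then it holds for all $u$ in each of them.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:cone}]
The inequality is unaffected by subtracting $\min u$ from $u$, and this operation maps $C(R)$ into itself. The elements of $C(R)$ with $v_K=0$ form the closure of $\{u-\min u: u\in U_R\cap\URBI(r)\}$. They include $w_1^R,\dots,w^R_{K-1}$, and each of them is the non-negative combination $\sum_{t<K}r^{-t}(rv_t-v_{t+1})\,w^R_t$.
\end{proof}

A \emph{rule} is a map $\psi:\cR\to\mathbb R^M$ whose values have coordinate sum $0$. By the next claim, it suffices to construct our counter-examples as rules and to check the constraints for $\psi$.

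\begin{claim}\label{cl:embed}
For every setting and every rule $\psi$, there are $\varepsilon>0$ and an anonymous mechanism $\varphi$ with $\varphi_i(R,R_{-i})-\varphi_i(R',R_{-i})=\varepsilon(\psi(R)-\psi(R'))$ for all $i,R_{-i},R,R'$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:embed}]
With $Q=\sum_jq_j$, let
\[
\varphi_i(R_1,\dots,R_n)=\frac qQ+\varepsilon\Big(\psi(R_i)-\frac1{n-1}\sum_{i'\ne i}\psi(R_{i'})\Big),
\]
where the last term is omitted if $n=1$. These are probability vectors for small $\varepsilon$. Capacities hold trivially if $n=1$. Otherwise, the total probability of object $j$ is $nq_j/Q\le q_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L$ be a linear order of $M$. A word is \emph{$L$-sorted} if the objects of each of its sets precede those of the next set in $L$. A word is \emph{$L$-admissible} if it consists of two $L$-sorted words, followed by at most two further sets. Let $\cF_L$ be the set of preference orders for which these words stand. We define $E^*$ to contain all pairs of distinct orders that lie in a common $\cF_L$.

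An $L$-admissible word can be encoded with one of seven labels per object. Four labels record in which sorted word the object occurs and whether it is the first member of its set in $L$. Two labels mark the further sets, and one marks unused objects. Thus $\#\cF_L\le7^m$, and $\#E^*\le49^m\,m!\le49^mF_m$.

Let $\gamma<r<1$, and let $\varphi$ be $r$-locally partially strategyproof on $E^*$. We fix an agent and the other agents' reports, and we write $\varphi(\pi)$ for the agent's assignment vector when it reports the order for which $\pi$ stands. Most of the proof shows that $\varphi$ is LD-strategyproof. For this purpose, we fix a true order $R=(S_1,\dots,S_K)$ and write $M_k=S_1\cup\dots\cup S_k$.

We first treat misreports that do not tie objects from different classes among $S_1,\dots,S_k$. The argument telescopes along a sequence of reports in the manner of \citet{Carroll}, and the sequence is a variant of the canonical transition of \citet{MSlocal}.

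\begin{claim}\label{cl:telescope}
Let $\theta=(X_1,\dots,X_s)$ be a word with union $M_k$, each of whose sets lies within a class of $R$. Then $u\cdot\varphi(R)\ge u\cdot\varphi(\theta)$ for all $u\in C(S_1,\dots,S_k)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:telescope}]
Let $\sigma=(S_1,\dots,S_k)$, $\xi_j=(X_1,\dots,X_j)$, and $\theta_j=(\xi_j,\sigma\setminus\xi_j)$, so that $\theta_0=\sigma$ and $\theta_s=\theta$. The words $R$ and $\sigma$ are sorted for a common linear order, so $u\cdot\varphi(R)\ge u\cdot\varphi(\theta_0)$.

For $j<s$, choose a linear order for which $\theta_j$ is sorted. Then $\theta_{j+1}$ consists of two sorted words, so the constraints between $\theta_j$ and $\theta_{j+1}$ hold in both directions. Let $v$ be interior in $C(\xi_j)$. Since $u$ is constant on each set of $\xi_j$, we have $u+\Lambda v\in C(\theta_j)$ for large $\Lambda$. Also, $v\in C(\theta_{j+1})$. The two constraints give
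\[
u\cdot\big(\varphi(\theta_j)-\varphi(\theta_{j+1})\big)\ \ge\ \Lambda\,v\cdot\big(\varphi(\theta_{j+1})-\varphi(\theta_j)\big)\ \ge\ 0,
\]
and the claim follows by summation over $j$.
\end{proof}

Now fix an arbitrary misreport $R'=(A_1,A_2,\dots)$, and let $p=\varphi(R')$. Let $L$ order the objects according to $R'$, with ties broken first by $R$ and then arbitrarily. From here on, \emph{sorted} and \emph{admissible} refer to this $L$. The non-empty sets $A_j\cap S_k$ are called \emph{cells}; they are intervals of $L$. Let $\pi_k$ be the sorted word of all cells in $M_k$.

We call a word $\pi$ \emph{tight} if it is admissible and $p(B)=\varphi(\pi)(B)$ for each of its sets $B$. The word $R'$ and the empty word are tight. Consider the convex cone
\[
\cN=\{u\in\mathbb R^M:\ u\cdot p\ge u\cdot\varphi(T)\text{ for all }T\in\cF_L\}.
\]

\begin{claim}\label{cl:tight}
For an admissible word $\pi$, the following are equivalent:
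(a) $\pi$ is tight; (b) $C(\pi)\subseteq\cN$; (c) some interior element of $C(\pi)$ lies in $\cN$. In particular, prefixes of tight words are tight.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:tight}]
Under (a), we have $u\cdot p=u\cdot\varphi(\pi)\ge u\cdot\varphi(T)$ for all $u\in C(\pi)$ and $T\in\cF_L$, which is (b). Clearly, (b) implies (c). Since $R'\in\cF_L$, the linear form $u\mapsto u\cdot(\varphi(\pi)-p)$ is non-negative on $C(\pi)$. Under (c), it vanishes at a point of the relative interior, and therefore on the span of $C(\pi)$. This is (a).
\end{proof}

The next two claims produce new tight words from old ones.

\begin{claim}\label{cl:promote}
Let $\pi$ and $\pi'$ be tight. Suppose that each set of $\pi$ either lies within a set of $\pi'$ or is disjoint from all of them. If $(\pi,\pi'\setminus\pi)$ is admissible, then it is tight.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:promote}]
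Let $v$ and $u$ be interior in $C(\pi)$ and $C(\pi')$, respectively. Then $u$ is constant on each set of $\pi$. For large $\Lambda$, the function $\Lambda v+u\in\cN$ is thus interior in $C(\pi,\pi'\setminus\pi)$.
\end{proof}

\begin{claim}\label{cl:exchange}
Let $\pi$ consist of two sorted words. Then $(\pi,X)$ is tight in each of these cases:
\begin{enumerate}[i.]
\item $(\pi,A)$ and $(\pi,B)$ are tight, and $X=A\cap B\neq\emptyset$;
\item $(\pi,A)$ and $(\pi,D,X)$ are tight, $X\subseteq A$, and $D\cap A=\emptyset$;
\item $(\pi,D,X)$ and $(\pi,G,X)$ are tight, and $D\cap G=\emptyset$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:exchange}]
Suppose that $(\pi,\alpha)$ and $(\pi,\alpha')$ are tight, that $u\in C(\alpha)$ and $u'\in C(\alpha')$, and that $u+u'$ is interior in $C(\delta)$ for a word $\delta$ of at most two sets. Then $(\pi,\delta)$ is tight. Indeed, for $v$ interior in $C(\pi)$ and large $\Lambda$, both $\Lambda v+u$ and $\Lambda v+u'$ lie in $\cN$, and their sum is interior in $C(\pi,\delta)$. We apply this observation three times.

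In case i, $\one_A+\one_B$ is interior in $C(X,(A\cup B)\setminus X)$ because $r>1/2$. Passing to a prefix shows that $(\pi,X)$ is tight.

In case ii, we have $\one_D+\frac12\one_X\in C(D,X)$. Adding $\frac12\one_A$ gives $\one_{D\cup X}+\frac12\one_{A\setminus X}$, which is interior in $C(D\cup X,A\setminus X)$. Hence $(\pi,D\cup X)$ is tight, and case i applies to the sets $D\cup X$ and $A$.

In case iii, we use
\[
(\one_D+r\one_X)+\frac{1-r}r(\one_G+r\one_X)=\one_{D\cup X}+\frac{1-r}r\,\one_G .
\]
This function is interior in $C(D\cup X,G)$, since $\gamma<r<1$ means that $0<(1-r)/r<r$. Hence $(\pi,D\cup X)$ is tight. By symmetry, so is $(\pi,G\cup X)$, and case i applies.
\end{proof}

\begin{claim}\label{cl:sort}
If $\theta=(\pi_{k-1},S_k)$ is tight, then $\pi_k$ is tight.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:sort}]
Let $\pi$ be a tight proper prefix of $\pi_k$, and let $X$ be the next cell of $\pi_k$. By induction, it is enough to show that $(\pi,X)$ is tight. The words $(\pi,\theta\setminus\pi)$ and $(\pi,R'\setminus\pi)$ are admissible, so they are tight by Claim~\ref{cl:promote}. If $X\subseteq M_{k-1}$, then $X$ is the first set of $\theta\setminus\pi$, and we are done.

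Otherwise, $X=A_j\cap S_k$ for some $j$. Let $A=A_j\setminus\pi$ and $B=S_k\setminus\pi$, so that $A\cap B=X$, and write
\[
R'\setminus\pi=(D_1,\dots,D_s,A,\dots),\qquad\theta\setminus\pi=(G_1,\dots,G_t,B).
\]
All cells of $M_k$ that precede $X$ occur in $\pi$. Thus the sets $D_l$ are disjoint from $M_k$, and in particular from $B$ and from all sets $G_g$. The sets $G_g$ are the cells of $M_{k-1}$ that follow $X$. They are disjoint from $A$, because within $A_j$, the cells of $M_{k-1}$ precede $X$.

For $0\le g\le t$ and $0\le l\le s$, define
\[
\omega_{g,l}=(\pi,G_1,\dots,G_g,D_1,\dots,D_l).
\]
This word consists of the two sorted words $(\pi,G_1,\dots,G_g)$ and $(D_1,\dots,D_l)$, so all words in the rest of this proof are admissible. Claim~\ref{cl:promote}, applied to $(\pi,G_1,\dots,G_g)$ and $(\pi,D_1,\dots,D_s,A)$, shows that $(\omega_{g,s},A)$ is tight. Hence every $\omega_{g,l}$ is tight. The same claim, applied to $\omega_{t,l}$ and $(\pi,G_1,\dots,G_t,B)$, shows that $(\omega_{t,l},B)$ is tight.

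We prove that $(\omega_{g,l},X)$ is tight by downward induction on $g+l$. Two tight extensions of $\omega=\omega_{g,l}$ are available:
\begin{itemize}
\item If $l=s$, then $(\omega,A)$ is tight. If $l<s$, then $(\omega,D_{l+1},X)=(\omega_{g,l+1},X)$ is tight by induction.
\item If $g=t$, then $(\omega,B)$ is tight. If $g<t$, then $(\omega_{g+1,l},X)$ is tight by induction, and Claim~\ref{cl:promote}, applied to $\omega$ and this word, shows that $(\omega,G_{g+1},X)$ is tight.
\end{itemize}
Claim~\ref{cl:exchange} covers all four combinations. Case i applies if $l=s$ and $g=t$, case ii if exactly one of these equalities holds, and case iii if neither does. For $g=l=0$, we obtain that $(\pi,X)$ is tight.
\end{proof}

We can now compare $\varphi(R)$ with $p$, one class at a time. Suppose that $\varphi(R)(S_l)=p(S_l)$ for all $l<k$ and that $\pi_{k-1}$ is tight; this is true for $k=1$. The word $\theta=(\pi_{k-1},S_k)$ is admissible. Every $u\in C(\pi_{k-1})$ lies in both $\cN$ and $C(\theta)$, so $u\cdot p=u\cdot\varphi(\theta)$. Thus $\varphi(\theta)$ agrees with $p$ on each cell of $M_{k-1}$, and therefore with $\varphi(R)$ on $S_1,\dots,S_{k-1}$. Applying Claim~\ref{cl:telescope} and the constraint $(\theta,R')$ to interior functions yields
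\[
\varphi(R)(S_k)\ \ge\ \varphi(\theta)(S_k)\ \ge\ p(S_k).
\]
If one of these inequalities is strict, then $\varphi(R)$ lexicographically dominates $p$. Otherwise, $\theta$ is tight, so $\pi_k$ is tight by Claim~\ref{cl:sort}, and we continue with $k+1$. This proves LD-strategyproofness.

Finally, we obtain a uniform bound $r'$. By Claim~\ref{cl:cone}, the maps from $\cR$ to assignment vectors that satisfy the $r$-constraints in $E^*$ form a polytope, which depends only on $r$ and $m$. Each of its finitely many vertices $f$ is LD-strategyproof by the above. For any $R=(S_1,\dots,S_K)$, $R'$, and $t$, the polynomial
\[
\sum_{l\le t}\rho^{\,l-1}\big(f(R)(S_l)-f(R')(S_l)\big)
\]
in $\rho$ is therefore zero or has a positive lowest-order term. Hence there is an $r'\in(0,1)$ at which all of these polynomials are non-negative. By Claim~\ref{cl:cone}, every vertex satisfies all $r'$-constraints. These constraints are linear, so they hold on the entire polytope.
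\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0<r\le\gamma$, so that $r+r^2\le1$. Choose distinct objects $b,c,c',d$, and let $Y$ be the set of the other $m-4$ objects. Let $\tau$ be any weak order on $Y$. Let $\sigma$ be any strict order on $Y$ or, if $r\le1/2$, any weak order on $Y$. Define
\[
R=(\sigma,\{b\},\{c\},\{c'\},\{d\}),\qquad R'=(\{b,c\},\{c'\},\tau,\{d\}).
\]

\begin{claim}\label{cl:main}
There is a rule $\psi$ with $\psi(R')-\psi(R)=e_c-e_d$ that satisfies all $r$-constraints, except possibly the constraints $(T,R')$ in which $b\succ_Tc$ and $T$ coincides with $\sigma$ on $Y$.
\end{claim}

The theorem follows from this claim. The mechanism that Claim~\ref{cl:embed} builds from $\psi$ is not weakly SD-strategyproof, because $c\succ_Rd$. Thus $E$ contains one of the exceptional pairs $(T,R')$. Such a pair determines $b,c,c',d,\tau$, and $\sigma$. By \eqref{eq:mu}, there are $\mu_mF_m$ choices of $(b,c,c',d,\tau)$. There are $(m-4)!$ choices of $\sigma$ in part 1 and $F_{m-4}$ in part 2.

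\begin{proof}[Proof of Claim~\ref{cl:main}]
Let $a$ be an object in the last class of $\sigma$. We repeatedly use that any $w\in C(T)$ is non-negative and satisfies $w(y)\le rw(x)$ whenever $x\succ_Ty$. We first construct a map $\chi:\cR\to\mathbb R^M$ without regard to coordinate sums, and we turn it into a rule at the end.

\emph{Step 1: Three basic outcomes.} Let
\[
o_1=2(e_c-e_b),\qquad o_2=-e_c,\qquad o_3=e_b-re_a-e_c .
\]
Set $o(T)=o_1$ if $c\succeq_Tb$, set $o(T)=o_2$ if $a\succ_Tb\succ_Tc$, and set $o(T)=o_3$ otherwise. Then
\begin{equation}\label{eq:basic}
w\cdot o(T)=\max\{w\cdot o_1,\,w\cdot o_2,\,w\cdot o_3\}\qquad\text{for all }w\in C(T).
\end{equation}
Indeed, if $c\succeq_Tb$, then $w\cdot o_1\ge0$, while the other two values are non-positive. If $b\succ_Tc$, then $w\cdot(o_2-o_1)=2w(b)-3w(c)\ge0$ because $r<2/3$. Moreover, $w\cdot(o_3-o_2)=w(b)-rw(a)$ is non-positive if $a\succ_Tb$ and non-negative otherwise.

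\emph{Step 2: Rewards for disagreeing with $\sigma$.} Let $\cD$ consist of the vectors
\begin{align*}
\Delta_0&=e_{c'}-re_c,\\
\Delta_{x,y}&=e_y-re_x-re_{c'}&&\text{for }x,y\in Y\text{ with }x\succ_\sigma y,\\
\Delta'_{x,y}&=e_y-e_x-e_{c'}&&\text{for }x,y\in Y\text{ with }x\sim_\sigma y,\ x\ne y.
\end{align*}
Vectors of the last kind occur only if $r\le1/2$. For each $\Delta\in\cD$ and each $T\in\cR$, the product $w\cdot\Delta$ does not change sign on $C(T)$:
\begin{itemize}
\item $w\cdot\Delta_0$ is non-positive if $c\succ_Tc'$, and non-negative otherwise.
\item $w\cdot\Delta_{x,y}$ is non-positive if $x\succ_Ty$ or $c'\succ_Ty$. It equals $(1-2r)w(y)$ if the three objects are tied. In the remaining cases, it is at least $(1-r-r^2)w(y)\ge0$.
\item $w\cdot\Delta'_{x,y}$ is non-positive if $x\succeq_Ty$ or $c'\succeq_Ty$. Otherwise, it is at least $(1-2r)w(y)\ge0$.
\end{itemize}
Let $\cD(T)$ be the set of all $\Delta\in\cD$ with $w\cdot\Delta>0$ for some $w\in C(T)$. The list shows that $\cD(R)=\cD(R')=\emptyset$. For a constant $\Gamma>0$, define
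\[
\chi(R')=0,\qquad\chi(T)=o(T)+\Gamma\sum_{\Delta\in\cD(T)}\Delta\quad\text{for }T\ne R',
\]
and, with $(\cdot)^+$ denoting the positive part,
\[
H(w)=\max\{w\cdot o_1,\,w\cdot o_2,\,w\cdot o_3\}+\Gamma\sum_{\Delta\in\cD}(w\cdot\Delta)^+ .
\]
Then $\chi(R)=-e_c$, and
\begin{equation}\label{eq:H}
w\cdot\chi(T)=H(w)\ge w\cdot\chi(T')\qquad\text{for all }T\in\cR,\ w\in C(T),\ T'\ne R'.
\end{equation}
The inequality is immediate from the definition of $H$. The equality follows from \eqref{eq:basic} and the sign property. It includes $T=R'$, since $w\cdot o(R')=w\cdot o_1=0$ on $C(R')$.

\emph{Step 3: The agents who prefer $\chi(R')$.} For each $T$, let $W(T)$ be the finite set of the functions $(u-u(d))^+$, where $u$ is one of the functions $w_t^T$ from Claim~\ref{cl:cone}. Subtracting a non-negative constant and taking the positive part preserves the inequalities $v_{t+1}\le rv_t$, so $W(T)\subseteq C(T)$. We choose $\Gamma$ so large that $H(w)\ge0$ for every $w\in\bigcup_TW(T)$ that has $w\cdot\Delta>0$ for some $\Delta\in\cD$.

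Suppose that $w\in W(T)$ and $H(w)<0$. We show that $b\succ_Tc$ and that $T$ coincides with $\sigma$ on $Y$. We know that $w\cdot\Delta\le0$ for all $\Delta\in\cD$, and that $w\cdot o_1$, $w\cdot o_2$, and $w\cdot o_3$ are negative. The inequality for $o_1$ gives $w(b)>w(c)$, so $b\succ_Tc$ and $w(c)\le rw(b)$. The inequality for $o_3$ gives
\[
rw(a)>w(b)-w(c)\ge(1-r)w(b)\ge r^2w(b),
\]
which rules out $b\succ_Ta$. Together with $w\cdot\Delta_0\le0$, this yields
\[
w(a)\ge w(b)>0\qquad\text{and}\qquad w(c')\le r^2w(a).
\]
Now consider distinct $x,y\in Y$ with $w(y)\ge w(a)$.
\begin{itemize}
\item If $x\succ_\sigma y$, then $w(x)>w(y)$. Otherwise, $w\cdot\Delta_{x,y}\ge(1-r-r^3)w(y)>0$.
\item If $x\sim_\sigma y$, then $w(x)\ge w(y)$. Otherwise, $w(x)\le rw(y)$, and $r\le1/2$ gives $w\cdot\Delta'_{x,y}\ge(1-r-r^2)w(y)>0$.
\end{itemize}
Taking $y=a$ shows that $w\ge w(a)$ on all of $Y$. Both statements therefore apply to all pairs in $Y$, so $w$ represents $\sigma$ on $Y$. Since $w$ is positive on $Y$, it also represents $T$ there.

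\emph{Step 4: From $\chi$ to a rule.} We let $d$ absorb the coordinate sums. To create slack, we add a large multiple of a strategyproof rule, an idea familiar from hybrid mechanisms \citep{MShybrid}. Let $s_T(x)$ be $1$, $0$, or $-1$ according to whether $x\succ_Td$, $x\sim_Td$, or $d\succ_Tx$, and define
\[
\psi(T)=\Lambda\sum_{x\in M}s_T(x)(e_x-e_d)+\sum_{x:\,x\succ_Td}\chi_x(T)(e_x-e_d).
\]
Both $R$ and $R'$ rank $d$ alone in last place, so $\psi(R')-\psi(R)=e_c-e_d$.

Consider any orders $T,T'$ and any $u=w^T_t$. The coefficient of $\Lambda$ in $u\cdot(\psi(T)-\psi(T'))$ is
\[
\sum_{x\in M}\big(u(x)-u(d)\big)\big(s_T(x)-s_{T'}(x)\big),
\]
and each of its terms is non-negative. We choose $\Lambda$ so large that $u\cdot(\psi(T)-\psi(T'))\ge0$ in the finitely many cases where this coefficient is positive. If it is zero, then both $T$ and $T'$ rank every $x$ with $u(x)>u(d)$ above $d$, and both rank every $x$ with $u(x)<u(d)$ below $d$. For $w=(u-u(d))^+\in W(T)$, we then have
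\[
u\cdot\big(\psi(T)-\psi(T')\big)=w\cdot\big(\chi(T)-\chi(T')\big).
\]
By \eqref{eq:H}, this can be negative only if $T'=R'$ and $H(w)<0$. Step 3 shows that $(T,R')$ is then one of the exceptional pairs. By Claim~\ref{cl:cone}, all other $r$-constraints hold.
\end{proof}

With Claim~\ref{cl:main}, Theorem~\ref{thm:lower} is established.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
All three parts use one construction, which generalizes Example~\ref{ex}. Let $z,d$ be distinct objects. Let $\Pi$ be a set of ordered pairs of objects that contains $(z,d)$ and all pairs $(x,z)$ with $x\notin\{z,d\}$. We call an order $T$ \emph{full} if $x\succ_Ty$ for all $(x,y)\in\Pi$. A full order ends with the classes $\{z\},\{d\}$.

Let $R'$ be an order with $x\succeq_{R'}y$ for all $(x,y)\in\Pi$ and with $b\sim_{R'}c$ for some $(b,c)\in\Pi$. For $\eta\in[0,1]$, define the rule
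\[
\psi(T)=
\begin{cases}
-\eta\,(e_b-e_c)&\text{if }T=R',\\[2pt]
-(1-r)(e_z-e_d)&\text{if $T$ is full},\\[2pt]
-\sum_{(x,y)\in\Pi:\ y\succeq_Tx}(e_x-e_y)&\text{otherwise.}
\end{cases}
\]

\begin{claim}\label{cl:corner}
If $\psi$ violates the $r$-constraint $(T,T')$, then $T'=R'$, $T$ is full, and
\begin{equation}\label{eq:corner}
(1-r)\,w(z)>\eta\,\big(w(b)-w(c)\big),
\end{equation}
where $w=w^T_{K-1}$ and $K$ is the number of classes of $T$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:corner}]
All values of $\psi$ lie in
\[
Z=\Big\{-\sum_{(x,y)\in\Pi}t_{x,y}(e_x-e_y):\ t_{x,y}\in[0,1]\Big\}.
\]
Let $T$ be an order that is not full, possibly $R'$, and let $u\in C(T)$. The vector $\psi(T)$ has $t_{x,y}=0$ whenever $u(x)>u(y)$, and $t_{x,y}=1$ whenever $u(x)<u(y)$. It therefore maximizes $u$ over $Z$, and no constraint $(T,T')$ is violated.

Now let $T$ be full. For $t<K-1$, we have $w^T_t\cdot\psi(T)=0$, which is the maximum of $w^T_t$ over $Z$. By Claim~\ref{cl:cone}, only $w=w^T_{K-1}$ remains to be checked, and $w\cdot\psi(T)=-(1-r)w(z)$. Reporting another full order changes nothing. Each $(x,y)\in\Pi$ satisfies
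\[
w(x)-w(y)\ge(1-r)w(x)\ge(1-r)w(z).
\]
If $T'\neq R'$ is not full, then the sum that defines $\psi(T')$ has at least one term, so $w\cdot\psi(T')\le w\cdot\psi(T)$. For $T'=R'$, a violation is exactly \eqref{eq:corner}.
\end{proof}

\emph{Part 1.} Let $\Pi$ consist of all pairs $(x,y)$ with $x\succ_Py$, let $z,d$ be the last two objects of $P$, and let $\eta=0$. The only full order is $P$, so all $r$-constraints other than $(P,R')$ hold. Since $\psi(R')-\psi(P)=(1-r)(e_z-e_d)$, weak SD-strategyproofness fails. Thus $(P,R')\in E$. Each of the $m!$ strict orders has $2^{m-1}-1$ coarsenings other than itself.

\emph{Common setup for parts 2 and 3.} Let $E$ be $(r,r')$-sufficient, where $r'=r^\kappa$. Choose distinct objects $b,c,z,d$ and a weak order $\tau$ on the set $Y$ of the other $m-4$ objects. Fix a linear order $L$ of $Y$ that breaks the ties of $\tau$. For a labeling $\lambda:Y\to\{1,\dots,\ell\}$, let
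\begin{align*}
R'&=(\{b,c\},\tau,\{z\},\{d\}),\\
R_\lambda&=(\{b\},\{c\},\lambda^{-1}(1),\dots,\lambda^{-1}(\ell),\{z\},\{d\}),\\
\Pi_\lambda&=\{(x,y):\ x\succ_{R_\lambda}y\text{ and }x\succeq_{R'}y\}.
\end{align*}
We apply the construction with $\Pi=\Pi_\lambda$. Note that, for $x,y\in Y$,
\begin{equation}\label{eq:chain}
\text{if $x$ precedes $y$ in $L$ and }\lambda(x)<\lambda(y),\text{ then }(x,y)\in\Pi_\lambda .
\end{equation}
A full order $T$ begins with $\{b\},\{c\}$, divides $Y$ into some number $h(T)$ of classes, and ends with $\{z\},\{d\}$. Condition \eqref{eq:corner} thus reads
\begin{equation}\label{eq:short}
r^{h(T)+2}>\eta .
\end{equation}

The order $R_\lambda$ is full, and $h(R_\lambda)\le\ell$. Let $u$ have the value $0$ on $d$ and the values $1,r',(r')^2,\dots$ on the other classes of $R_\lambda$. Then $u\in U_{R_\lambda}\cap\URBI(r')$, and
\begin{equation}\label{eq:gain}
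u\cdot\big(\psi(R')-\psi(R_\lambda)\big)\ \ge\ (1-r)(r')^{\ell+2}-\eta\,(1-r').
\end{equation}
If the right side is positive, then $\psi$ violates an $r'$-constraint. By Claim~\ref{cl:corner}, $E$ must then contain a pair $(T,R')$ such that $T$ is full for $\Pi_\lambda$ and satisfies \eqref{eq:short}. Any such pair determines $(b,c,z,d,\tau)$, and there are $\mu_mF_m$ of these tuples. It therefore remains to bound the number of pairs from below for one fixed tuple.

\emph{Part 2.} Let $\eta=(1-r)(r')^{\ell+2}=r^{\kappa_0+\kappa(\ell+2)}$. The right side of \eqref{eq:gain} equals $\eta r'>0$, and \eqref{eq:short} implies
\[
h(T)<\kappa_0+\kappa(\ell+2)\le(3\kappa+\kappa_0)\,\ell .
\]
Fix such an order $T$, and let $n_1,\dots,n_{h(T)}$ be the sizes of its classes in $Y$. If $T$ is full for $\Pi_\lambda$, then, by \eqref{eq:chain}, $\lambda$ is weakly decreasing along $L$ within each of these classes. The number of such labelings is
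\[
\prod_{j=1}^{h(T)}\binom{n_j+\ell-1}{n_j}\ \le\ 2^{m-4+h(T)\ell}\ \le\ 2^{m-4+(3\kappa+\kappa_0)\ell^2}.
\]
Each of the $\ell^{m-4}$ labelings requires some pair $(T,R')\in E$ of this kind. Hence, there are at least $(\ell/2)^{m-4}\,2^{-(3\kappa+\kappa_0)\ell^2}$ such pairs.

\emph{Part 3.} Let $r'=r$ and $\eta=r^{\ell+3}$. The right side of \eqref{eq:gain} is positive, and \eqref{eq:short} means that $h(T)\le\ell$. We use only the $\ell^{\,m-4-2\ell}$ labelings that assign $1,\dots,\ell$, in this order, both to the first $\ell$ objects $x_1,\dots,x_\ell$ of $L$ and to its last $\ell$ objects $y_1,\dots,y_\ell$.

Let $T$ be full for $\Pi_\lambda$ with $h(T)\le\ell$. By \eqref{eq:chain}, $T$ ranks the sequence $x_1,\dots,x_\ell$ in strictly decreasing order. The same is true for $y_1,\dots,y_\ell$ and, for any other object $x\in Y$ with $\lambda(x)=k$, for
\[
x_1,\dots,x_{k-1},\ x,\ y_{k+1},\dots,y_\ell .
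\]
Each of these sequences has length $\ell$, and $T$ has at most $\ell$ classes in $Y$. Thus every object with label $k$ lies in the $k$th of these classes, which means that $T=R_\lambda$. It follows that $E$ contains the $\ell^{\,m-4-2\ell}$ distinct pairs $(R_\lambda,R')$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bogomolnaia and Moulin(2001)]{BM}
Bogomolnaia, A., and H. Moulin. 2001. A New Solution to the Random Assignment Problem. \emph{Journal of Economic Theory} 100(2): 295--328.

\bibitem[Carroll(2012)]{Carroll}
Carroll, G. 2012. When Are Local Incentive Constraints Sufficient? \emph{Econometrica} 80(2): 661--686.

\bibitem[Cho(2016)]{Cho}
Cho, W. J. 2016. Incentive Properties for Ordinal Mechanisms. \emph{Games and Economic Behavior} 95: 168--177.

\bibitem[Gross(1962)]{Gross}
Gross, O. A. 1962. Preferential Arrangements. \emph{American Mathematical Monthly} 69(1): 4--8.

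\bibitem[Katta and Sethuraman(2006)]{KS}
Katta, A.-K., and J. Sethuraman. 2006. A Solution to the Random Assignment Problem on the Full Preference Domain. \emph{Journal of Economic Theory} 131(1): 231--250.

\bibitem[Kumar and Roy(2021)]{KR}
Kumar, U., and S. Roy. 2021. Local Incentive Compatibility in Ordinal Type-Spaces. MPRA Paper 110994.

\bibitem[Kumar et~al.(2021)]{KRSYZ}
Kumar, U., S. Roy, A. Sen, S. Yadav, and H. Zeng. 2021. Local-Global Equivalence in Voting Models: A Characterization and Applications. \emph{Theoretical Economics} 16(4): 1195--1220.

\bibitem[Mennle and Seuken(2017)]{MShybrid}
Mennle, T., and S. Seuken. 2017. Hybrid Mechanisms: Trading Off Strategyproofness and Efficiency of Random Assignment Mechanisms. Working paper.

\bibitem[Mennle and Seuken(2020a)]{MSlocal}
Mennle, T., and S. Seuken. 2020a. Local Sufficiency for Partial Strategyproofness. arXiv:2007.07088.

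\bibitem[Mennle and Seuken(2020b)]{MSweak}
Mennle, T., and S. Seuken. 2020b. An Axiomatic Decomposition of Strategyproofness for Ordinal Mechanism with Indifferences. arXiv:2007.07104.

\bibitem[Mennle and Seuken(2021)]{MSpsp}
Mennle, T., and S. Seuken. 2021. Partial Strategyproofness: Relaxing Strategyproofness for the Random Assignment Problem. \emph{Journal of Economic Theory} 191: 105144.

\bibitem[Sandholm(2003)]{Sandholm}
Sandholm, T. 2003. Automated Mechanism Design: A New Application Area for Search Algorithms. In \emph{Principles and Practice of Constraint Programming (CP 2003)}, 19--36.

\end{thebibliography}

\end{document}
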